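\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}

\newcommand{\ee}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\RA}{\mathcal{R}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ol}{\mathrm{ol}}
\newcommand{\ca}{\mathrm{ca}}
\newcommand{\fp}{\mathrm{fp}}
\newcommand{\cc}{\mathrm{cc}}
\newcommand{\co}{\mathrm{co}}

\begin{document}

\title{On the Information Patterns for Which the Barrier Equation Holds in State Constrained Input-Affine Systems}
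\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study state constrained nonlinear systems that are affine in a control and a disturbance, both ranging over compact convex sets. Ru{\ss}wurm, L\'evine and Streif proposed to construct the boundary of the robust admissible set from the \emph{barrier equation}: the system, its adjoint and a saddle-point condition on the Hamiltonian. The set depends on what the controller knows about the disturbance, whereas the equation does not. We determine the information patterns to which the equation applies. On a finite horizon, and with several contacts with the constraints allowed, it holds for all such systems if and only if the pattern cannot be improved by a weakly continuous, not necessarily causal, compensator. We exhibit two such patterns that give the smallest and the largest admissible set. The smallest set contains every state that a continuous feedback keeps safe, so the equation bounds what continuous feedback can achieve. We also prove an infinite horizon barrier equation, valid up to the first contact and without a final condition. For linear systems with convex constraints, all these patterns give the admissible set of a controller that knows the whole disturbance in advance. A convoy example shows that the equation fails both for open-loop and for causal controllers.
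\end{abstract}

\section{Introduction}

This paper is about the possibility of computing robust safe sets by ordinary differential equations. For a constrained system without disturbances, the part of the boundary of the admissible set that lies inside the constraints, called the \emph{barrier}, obeys a minimum principle \cite{DL}. A similar statement holds for disturbed systems without controls \cite{EAS}. Ru{\ss}wurm, L\'evine and Streif \cite{RLS} assert that, when both inputs are present, the barrier is generated by integral curves along which the control and the disturbance form a saddle point of a Hamiltonian. This would avoid the solution of a Hamilton--Jacobi--Isaacs equation.

With two inputs, however, there are many admissible sets. The controller may know nothing about the disturbance, as in \cite{RLS}, or its past, or a part of its future. The barrier equation is the same in all these cases. We ask which of these sets it describes.

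\subsection{Introductory Example: Keeping a Distance in a Convoy}

A vehicle follows a leader whose speed deviates from its nominal value by $d$. Let $x_1$ be the spacing error, $-x_2$ the speed deviation of the follower and $u$ its deceleration. The tolerance on the spacing is a constant state $x_3$:
\begin{equation}\label{eq:convoy}
\dot x_1=x_2+d,\quad \dot x_2=u,\quad \dot x_3=0,\qquad |u|\le1,\quad |d|\le 1,\qquad g_{1,2}(x)\triangleq\pm x_1-x_3\le0 .
\end{equation}
Start from $x_1=x_2=0$. As the horizon grows, the smallest tolerance that can be guaranteed tends to
\begin{center}
\begin{tabular}{ccc}
open loop & causal controller & disturbance known in advance\\ \hline
$\infty$ & $1$ & $5/8$
\end{tabular}
\end{center}
The curves of \cite{RLS}, which end at one tangential contact, give the value $1/2$. Curves with several contacts give values up to $5/8$, and none gives more. In this example, therefore, the barrier equation describes a controller with preview. These facts are proved in Section~\ref{sec:example}.

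\subsection{Some Earlier Work on the Problem}

Barriers and their saddle-point equations go back to Isaacs \cite{Isaacs}. For causal controllers the admissible set is a discriminating kernel, whose boundary solves Isaacs' equation in a generalized sense \cite{Card96,Card97}. Adjoints may jump on singular surfaces inside the constraints \cite{Isaacs,Melikyan}, and for nonconvex Hamiltonians the viscosity solution need not be carried by classical characteristics \cite{Roos}. For open-loop minimax problems, the known necessary conditions involve a measure on a family of worst cases \cite{Vinter}. The comparison of the causal value with the max-min value is classical for linear games \cite{KS}. Preview in safety problems is studied in \cite{LO}.

Symplectic topology offers another approach. The minimax of a generating function selects a solution of a smooth Hamilton--Jacobi equation that is carried by characteristics \cite{Chaperon,Viterbo}. It can differ from the viscosity solution \cite{Roos} and can depend on the coefficients used in homology \cite{Wei}. McCaffrey applied such selectors to $H_\infty$ control \cite{McCaffrey}. This theory is the closest antecedent of our results. We borrow two ideas from it: a minimax value is critical because otherwise a deformation would lower it, and a continuous selection from a thin set of critical values is constant. Here the Hamiltonian is nonsmooth, state constraints are present, the selection is expressed by controllers, and there is a converse.

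The description of a controller by the set of signals it allows is that of Willems \cite{Willems}. Continuous decision rules appear in convex minimax theory \cite{Aubin}, and fixed point arguments are known to limit the power of continuous feedback in differential games \cite{KS}.

\subsection{Content and Contributions of the Paper}

We work with input-affine systems, and we allow an extremal to meet the constraints several times. We call an information pattern \emph{saturated} if nothing is gained by placing a weakly continuous compensator, causal or not, between the controller and the system. Our results are the following.
\begin{itemize}
\item On a finite horizon, a pattern satisfies the barrier equation for all systems if and only if it is saturated (Theorems~\ref{th:barrier} and~\ref{th:main}). No regularity of the barrier is assumed, and no optimal strategy needs to exist.
\item Two explicit saturated patterns give the smallest and the largest admissible set (Proposition~\ref{prop:extreme}). As a consequence, the extremals can certify that no continuous feedback is safe (Corollary~\ref{cor:certificate}). For linear systems with convex constraints, both sets equal the set obtained with full preview (Corollary~\ref{cor:linear}).
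\item For a saturated pattern, each point of the infinite horizon barrier starts a curve that respects the constraints forever. Up to its first contact, this curve has a nonzero adjoint and satisfies the saddle-point condition with zero Hamiltonian (Theorem~\ref{th:infinite}).
\end{itemize}

Section~\ref{sec:sets} introduces the admissible sets. Section~\ref{sec:boundary} derives the barrier equation and Section~\ref{sec:converse} proves the converse. Section~\ref{sec:example} treats the convoy, and Section~\ref{sec:conclusion} concludes.

\subsection{Notation}

The Euclidean norm is $\|\cdot\|$, and $Dg$ is the row gradient of $g$. We write $L_fg\triangleq Dg\,f$. A maximum over the empty set equals $-\infty$.

\section{The Robust Admissible Set of an Information Pattern}\label{sec:sets}

By a \emph{system} we mean dynamics and constraints
\begin{equation}\label{eq:system}
\dot x=f(x,u,d)\triangleq f_0(x)+f_1(x)u+f_2(x)d,\qquad u(t)\in\UU,\quad d(t)\in\DD,\qquad g_i(x)\le0,\quad i=1,\dots,p,
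\end{equation}
of any finite dimensions, that satisfy the following assumptions.
\begin{enumerate}
\item[(H1)] The maps $f_0,f_1,f_2,g_1,\dots,g_p$ are $\mathcal C^1$ on $\R^n$.
\item[(H2)] The ratio $\|f(x,u,d)\|/(1+\|x\|)$ is bounded on $\R^n\times\UU\times\DD$.
\item[(H3)] The sets $\UU$ and $\DD$ are nonempty, compact and convex.
\end{enumerate}
Let $\G$, $\G_-$ and $\G_0$ be the sets where $\max_ig_i$ is nonpositive, negative and zero.

Fix $T>0$. A \emph{signal space} is the set of measurable functions from $[0,T]$ to a nonempty compact convex subset of a Euclidean space, with the weak topology of $L^2$. Continuity of maps between signal spaces always refers to this topology. The signal spaces of $\UU$ and $\DD$ are $\U$ and $\D$. The \emph{moments} of a signal $u$ are the vectors $\int_0^T\omega_ju\,dt$, where $\omega_j(t)\triangleq2^{-j}T^{-1}\cos(j\pi t/T)$ and $j\ge0$. The moment of order $0$ is the mean. A signal space is compact and convex, and its topology is induced by the norm
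\[
\|u\|_*^2\triangleq\sum_{j\ge0}\Big\|\int_0^T\omega_ju\,dt\Big\|^2 .
\]

Let $x^{(\bar x,u,d)}$ be the integral curve from $\bar x$, and $\Phi(s,t)$ the fundamental matrix of its variational equation. Both solve equations that are affine in the inputs. By the Arzel\`a--Ascoli theorem and uniqueness, they depend continuously on $(\bar x,u,d)$ for uniform convergence. Hence
\[
J_{\bar x}(u,d)\triangleq\max_{t\in[0,T]}\ \max_{i}\ g_i\big(x^{(\bar x,u,d)}(t)\big)
\]
is continuous on $\U\times\D$. It is locally Lipschitz in $\bar x$, uniformly in $(u,d)$.

We identify a controller with the set of input pairs that can occur when it is used.

\begin{definition}\label{def:pattern}
A \emph{controller} is a nonempty closed subset of $\U\times\D$. An \emph{information pattern} assigns to each pair $(\UU,\DD)$ a nonempty family of controllers. The \emph{value} of a continuous function $J$ on $\U\times\D$ is
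\[
\val(J)\triangleq\inf_C\ \max_{C}J,
\]
where $C$ runs through this family. We impose one condition:
\begin{enumerate}
\item[(P)] $\val(J)$ is unchanged when $J$ is regarded as a function of additional controls or disturbances on which it does not depend.
\end{enumerate}
Set $V_T(\bar x)\triangleq\val(J_{\bar x})$. The \emph{robust admissible set} is $\RA_T\triangleq\{V_T\le0\}$, and its \emph{barrier} is $\partial\RA_T\cap\G_-$.
\end{definition}

Thus $\bar x\in\RA_T$ means that the constraints can be met up to an arbitrarily small tolerance. The functional $\val$ is monotone, lies between $\min J$ and $\max J$, and is $1$-Lipschitz for the uniform norm. It follows that $V_T$ is locally Lipschitz, $\RA_T$ is closed, and $V_T=0$ on $\partial\RA_T$.

The usual patterns consist of the closures of the graphs of maps $\D\to\U$. Constant maps give the \emph{open-loop} pattern, with $\val^{\ol}=\min_u\max_d$. Its admissible set is the finite horizon set of \cite{RLS}. Nonanticipative maps give the \emph{causal} pattern, marked $\ca$. Arbitrary maps give \emph{full preview}, with $\val^{\fp}=\max_d\min_u$. Delays and bounded preview are covered in the same way.

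We next describe how a controller for one pair of input sets can be used for another pair.

\begin{definition}\label{def:saturated}
A \emph{compensator} is a continuous map
\[
\gamma=(\gamma_u,\gamma_d,\gamma_w):\ \tilde\U\times\D\times\W\longrightarrow\U\times\tilde\D\times\W ,
\]
where all factors are signal spaces. It turns a controller $C\subset\tilde\U\times\tilde\D$ into the closed set
\[
\gamma*C\triangleq\{(u,d)\mid \exists(\tilde u,\tilde d)\in C,\ \exists w\in\W:\ (u,\tilde d,w)=\gamma(\tilde u,d,w)\}.
\]
A pattern is \emph{saturated} if $\val(J)\le\max_{\gamma*C}J$ for each of its controllers $C$, each compensator $\gamma$ and each continuous $J$.
\end{definition}

The compensator shows a fictitious disturbance $\tilde d$ to $C$, reads the answer $\tilde u$, and produces the actual control. It has an internal signal $w$, and it need not be causal.

\begin{definition}\label{def:continuous}
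A \emph{continuous controller} and a \emph{continuous opponent} are sets of the respective forms
\[
\{(u,d)\mid\exists w\in\W:\ (u,w)=\alpha(d,w)\},\qquad \{(u,d)\mid\exists w\in\W:\ (d,w)=\beta(u,w)\},
\]
where $\W$ is a signal space and $\alpha:\D\times\W\to\U\times\W$, $\beta:\U\times\W\to\D\times\W$ are continuous. The pattern $\cc$ consists of the continuous controllers. The pattern $\co$ consists of the closed sets that meet every continuous opponent.
\end{definition}

\begin{remark}\label{rem:feedback}
For a given $\bar x$, a continuous feedback $u=k(t,x)\in\UU$ defines a continuous controller. Take $\W=\U$ and let both components of $\alpha(d,w)$ be $k(\cdot,x^{(\bar x,w,d)}(\cdot))$. The same applies if $k$ depends continuously on the whole integral curve. Hence $\RA_T^{\cc}$ contains every state from which such a feedback keeps all closed-loop solutions in $\G$.
\end{remark}

\begin{proposition}\label{prop:extreme}
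The families $\cc$ and $\co$ are saturated information patterns. Every saturated pattern satisfies $\val^{\fp}\le\val^{\co}\le\val\le\val^{\cc}\le\val^{\ol}$, and therefore
\begin{equation}\label{eq:sandwich}
\RA_T^{\ol}\subset\RA_T^{\cc}\subset\RA_T\subset\RA_T^{\co}\subset\RA_T^{\fp}.
\end{equation}
\end{proposition}

\begin{proof}
Continuous controllers and opponents are compact, and they are nonempty by Schauder's theorem. We have
\begin{equation}\label{eq:co}
\val^{\co}(J)=\sup_O\ \min_OJ,
\end{equation}
where $O$ runs through the continuous opponents. Indeed, let $c$ be the right-hand side. Every set that meets all $O$ has $\max J\ge c$, and the closed set $\{J\le c\}$ meets all $O$.

A continuous controller extends to additional inputs by ignoring the new disturbances and keeping the new controls constant. Conversely, one can freeze the new disturbances and discard the new controls. This proves (P) for $\cc$. The same argument for opponents, together with \eqref{eq:co}, proves it for $\co$.

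If $C$ is a continuous controller, so is $\gamma*C$: take as internal signal $(\tilde u,\tilde d)$ together with the internal signals of $C$ and $\gamma$. In the same way, $\gamma$ turns a continuous opponent $O\subset\U\times\D$ into a continuous opponent in $\tilde\U\times\tilde\D$. The latter meets a set $C$ exactly when $O$ meets $\gamma*C$. Hence both patterns are saturated.

Now consider any saturated pattern. When $\tilde\UU$ and $\tilde\DD$ are single points there is only one controller $C$, and every continuous controller has the form $\gamma*C$. This gives $\val\le\val^{\cc}$. Next let $C$ be a controller of the pattern, and let $O$ be the opponent defined by $\beta$. Put $\gamma(\tilde u,d,w)\triangleq(\tilde u,\beta(\tilde u,w))$. Since values are finite, saturation forces $\gamma*C\ne\emptyset$, which means that $C$ meets $O$. This gives $\val^{\co}\le\val$. The outer inequalities follow by taking $\alpha$ or $\beta$ constant.
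\end{proof}

\section{The Boundary of the Robust Admissible Set}\label{sec:boundary}

\subsection{Extremals}

\begin{definition}\label{def:extremal}
An \emph{extremal of level $c$} from $\bar x$ consists of a pair $(u,d)$ with $J_{\bar x}(u,d)=c$, its integral curve $x$, and nonnegative measures $\mu_1,\dots,\mu_p$ on $[0,T]$ of total mass $1$, subject to the following conditions. Each $\mu_i$ is carried by $\{t\mid g_i(x(t))=c\}$, and the adjoint
\begin{equation}\label{eq:lambda}
\lambda(t)\triangleq\sum_i\int_{[t,T]}\Phi(s,t)^\top Dg_i(x(s))^\top\,d\mu_i(s)
\end{equation}
satisfies, for some constant $h$, almost all $t$ and all $(u',d')\in\UU\times\DD$,
\begin{equation}\label{eq:saddle}
\lambda(t)^\top f(x(t),u(t),d')\ \le\ \lambda(t)^\top f(x(t),u(t),d(t))=h\ \le\ \lambda(t)^\top f(x(t),u',d(t)).
\end{equation}
A pattern \emph{satisfies the barrier equation} if, for every system, an extremal of level $0$ starts from every point of the barrier.
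\end{definition}

Between contacts, $\lambda$ solves the adjoint equation
\begin{equation}\label{eq:adjoint}
\dot\lambda=-\Big(\frac{\partial f}{\partial x}(x,u,d)\Big)^\top\lambda .
\end{equation}
For a single contact we recover the conditions of \cite[Theorem 1]{RLS}.

\begin{lemma}\label{lem:single}
Every extremal has $h\ge0$, and $h=0$ if no $\mu_i$ has an atom at $T$. Suppose that an extremal of level $0$ meets $\G_0$ at a single time $\bar t\in(0,T)$, where only $g_i$ is active. Then \eqref{eq:adjoint} holds on $[0,\bar t\,]$, and
\[
\lambda(\bar t)=Dg_i(x(\bar t))^\top,\qquad h=0,\qquad \min_{\UU}\max_{\DD}L_fg_i(x(\bar t),\cdot,\cdot)=\max_{\DD}\min_{\UU}L_fg_i(x(\bar t),\cdot,\cdot)=0 .
\]
\end{lemma}

\begin{proof}
As $t\uparrow T$, $\lambda(t)$ tends to $\sum_i\mu_i(\{T\})Dg_i(x(T))^\top$. Therefore, as $\eta\downarrow0$,
\[
h=\frac1\eta\int_{T-\eta}^T\lambda^\top\dot x\,dt=\sum_i\mu_i(\{T\})\,\frac{g_i(x(T))-g_i(x(T-\eta))}{\eta}+o(1).
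\]
Each term of the sum is nonnegative, which proves the first assertion. In the case of a single contact, $\mu_i$ is the unit mass at $\bar t$. The last identity follows by letting $t\uparrow\bar t$ in the saddle value of \eqref{eq:saddle}.
\end{proof}

\subsection{The Barrier Equation on a Finite Horizon}

If no suitable extremal exists, a nearly optimal controller can be improved. We show it a slightly worse disturbance than the true one, and then correct its answer. A change of time scale accounts for the constancy of the Hamiltonian.

\begin{theorem}\label{th:barrier}
Consider a saturated pattern and a system satisfying (H1)--(H3). For all $\bar x,\xi\in\R^n$ there is an extremal of level $V_T(\bar x)$ from $\bar x$ such that
\begin{equation}\label{eq:sensitivity}
\lambda(0)^\top\xi\ \ge\ \kappa\triangleq\limsup_{\ee\downarrow0}\frac{V_T(\bar x+\ee\xi)-V_T(\bar x)}{\ee}.
\end{equation}
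In particular, the pattern satisfies the barrier equation.
\end{theorem}

\begin{proof}
Write $c\triangleq V_T(\bar x)$, $J\triangleq J_{\bar x}$ and $X\triangleq\U\times\D$. Let $z=(u,d)\in X$, let $x$ be its integral curve from $\bar x$, and let $k=(s,i)\in[0,T]\times\{1,\dots,p\}$. Put
\[
\Gamma(z,k)\triangleq g_i(x(s)),\qquad \lambda_{z,k}(t)\triangleq\Phi(s,t)^\top Dg_i(x(s))^\top\,\mathbf 1_{\{t\le s\}} .
\]
Let $Q$ be the convex set of triples $q=(u',d',r)$, where $(u',d')\in X$ and $r:[0,T]\to[-1,1]$ is continuous with mean zero. For $N\ge1$ define
\begin{align*}
\Delta(z,k,q)&\triangleq\int_0^T\lambda_{z,k}^\top\big[f_1(x)(u'-u)-f_2(x)(d'-d)+r\,f(x,u,d)\big]\,dt,\\
\ell_N(z,k,q)&\triangleq\lambda_{z,k}(0)^\top\xi-\kappa+N\Delta(z,k,q).
\end{align*}
These functions are continuous in $(z,k)$ and affine in $q$. Replacing $k$ by a probability measure $\mu=(\mu_1,\dots,\mu_p)$ will mean integration in $k$. Let $\Omega$ be the compact set of $(z,k)$ with $J(z)=\Gamma(z,k)=c$, and let $\Omega_z$ be its section at $z$. Assume that the theorem is false.

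\emph{Step 1: a continuous choice of variation.} The pairs $(z,\mu)$ with $\mu$ carried by $\Omega_z$ form a compact set. For such a pair, $\inf_q\Delta(z,\mu,q)$ is a sum of three nonpositive infima, taken over $u'$, $d'$ and $r$. The first two vanish exactly when $(u(t),d(t))$ is almost everywhere a saddle point of $\lambda^\top f$. The third vanishes exactly when $\lambda^\top f$ is almost everywhere constant. Thus $\inf_q\Delta=0$ only at extremals, and there $\lambda(0)^\top\xi<\kappa$ by assumption.

The functions $\inf_q\ell_N(z,\mu,q)$ are therefore upper semicontinuous, nonincreasing in $N$, and eventually negative at each pair. By compactness, a single $N$ makes them negative at all pairs. Fix this $N$.

By the minimax theorem \cite{Sion}, for each $z$ there is $q_z\in Q$ with $\ell_N(z,k,q_z)<0$ for all $k\in\Omega_z$. Since $\Omega$ is compact, the same $q_z$ works in a neighborhood of $z$. A finite partition of unity yields a map $z\mapsto q(z)$ with $\ell_N(z,k,q(z))<0$ on $\Omega$. It is a convex combination of finitely many elements of $Q$, with continuous weights. By compactness again, there is $\delta>0$ such that
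\begin{equation}\label{eq:descent}
J(z)\le c+\delta\ \text{ and }\ \Gamma(z,k)\ge c-\delta\quad\Longrightarrow\quad\ell_N(z,k,q(z))\le-\delta .
\end{equation}

\emph{Step 2: the compensator.} Let $0<\ee\le1/(2N)$ and $\W\triangleq\D$. For $z=(\tilde u,w)\in X$ with $q(z)=(u',d',r)$, set
\[
\hat u\triangleq\tilde u+\ee N(u'-\tilde u),\qquad \tilde d\triangleq w+\ee N(d'-w),\qquad\theta(t)\triangleq t+\ee N\int_0^tr ,
\]
and define
\[
\gamma(\tilde u,d,w)\triangleq\big(\hat u\circ\theta^{-1},\ \tilde d,\ d\circ\theta\big).
\]
The diffeomorphism $\theta$ of $[0,T]$ satisfies $\theta'\ge1/2$ and depends continuously on $z$ in the $\mathcal C^1$ norm. Testing against continuous functions and changing variables shows that $\gamma$ is continuous.

\emph{Step 3: the improvement.} Choose a controller $C$ of the pattern with $\max_CJ\le c+\ee^2$. Let $(u,d)\in\gamma*C$, with associated signals $\tilde u,\tilde d,w$, and put $z=(\tilde u,w)$. Since $w=d\circ\theta$, the curve $y\triangleq x^{(\bar x+\ee\xi,u,d)}\circ\theta$ solves
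\[
\dot y=(1+\ee Nr)f(y,\hat u,w),\qquad y(0)=\bar x+\ee\xi .
\]
Both $y$ and $\tilde x\triangleq x^{(\bar x,\tilde u,\tilde d)}$ are within $O(\ee)$ of the curve of $z$. Linearizing both about that curve gives, for $k=(s,i)$,
\begin{equation}\label{eq:expansion}
g_i(y(s))=g_i(\tilde x(s))+\ee\big(\kappa+\ell_N(z,k,q(z))\big)+o(\ee).
\end{equation}
The error terms are uniform in $(z,k)$, by (H1) and the boundedness of all signals and curves. In particular they do not depend on $C$.

Since $(\tilde u,\tilde d)\in C$, we have $g_i(\tilde x(s))\le c+\ee^2$ for all $k$. Hence $J(z)\le c+\delta$ for small $\ee$. If $\Gamma(z,k)\ge c-\delta$, then \eqref{eq:descent} and \eqref{eq:expansion} give $g_i(y(s))\le c+\ee(\kappa-\delta)+o(\ee)$. Otherwise $g_i(y(s))\le c-\delta+O(\ee)$. By saturation,
\[
V_T(\bar x+\ee\xi)\le\max_{\gamma*C}J_{\bar x+\ee\xi}\le c+\ee(\kappa-\delta)+o(\ee),
\]
which contradicts the definition of $\kappa$. The last assertion follows because $V_T=0$ on the barrier.
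\end{proof}

\begin{remark}
Where $V_T$ is differentiable, \eqref{eq:sensitivity} places its gradient in the closed convex hull of the vectors $\lambda(0)$. This is the sense in which the adjoint is normal to the barrier. We do not assert that an extremal stays on the barrier, since no dynamic programming principle is assumed for the pattern.
\end{remark}

\subsection{The Infinite Horizon}

Rescaling time carries a pattern to every other horizon. This preserves saturation, and it carries $\cc$ and $\co$ to themselves. Define $\RA\triangleq\bigcap_{T>0}\RA_T$.

\begin{theorem}\label{th:infinite}
Consider a saturated pattern, a system satisfying (H1)--(H3), and $\bar x\in\partial\RA\cap\G_-$. There are inputs on $[0,\infty)$ whose integral curve from $\bar x$ stays in $\G$ and has the following property. If $\bar t\in(0,\infty]$ is the time of its first contact with $\G_0$, then \eqref{eq:adjoint} has a nowhere vanishing solution on $[0,\bar t)$ that satisfies \eqref{eq:saddle} with $h=0$.
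\end{theorem}

\begin{proof}
The function $V(T,x)\triangleq V_T(x)$ is the value, on the horizon $1$ and at $\sigma=T$, of the system $\dot x=\sigma f$, $\dot\sigma=0$. We cut this system off for large $|\sigma|$ to retain (H2). Thus $V$ is locally Lipschitz. The extremals of this system are rescaled extremals of \eqref{eq:system}, and the $\sigma$-component of their initial adjoint is $\int_0^1\lambda^\top f=h$. Let $(T,x)$ be a point of differentiability of $V$. For each $(\tau,\xi)$, Theorem~\ref{th:barrier} gives an extremal of level $V(T,x)$ with
\begin{equation}\label{eq:both}
h\tau+\lambda(0)^\top\xi\ \ge\ \partial_TV\,\tau+D_xV\,\xi .
\end{equation}
The choice $(\tau,\xi)=(-1,0)$ and Lemma~\ref{lem:single} show that $\partial_TV\ge0$. Hence $V$ is nondecreasing in $T$.

Let $\eta>0$. We claim that there is a point of differentiability with
\begin{equation}\label{eq:point}
T>1/\eta,\qquad\|x-\bar x\|<\eta,\qquad0<V<\eta,\qquad\partial_TV<\eta\|D_xV\| .
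\end{equation}
Otherwise $W\triangleq\min(\max(V,0),\eta)$ satisfies $\partial_TW\ge\eta\|D_xW\|$ almost everywhere on the cylinder given by the first two inequalities. By mollification, $W$ is then nondecreasing in all directions $(1,\xi)$ with $\|\xi\|\le\eta$. So $W(T,x)\le W(T+1,\bar x)=0$ on the cylinder. This makes $\bar x$ interior to $\RA$, a contradiction.

At a point satisfying \eqref{eq:point}, apply \eqref{eq:both} with $\tau=-1$ and $\xi=\eta\,D_xV^\top/\|D_xV\|$. We obtain an extremal with level in $(0,\eta)$ and $0\le h<\eta\|\lambda(0)\|$. Divide its adjoint by $\|\lambda(0)\|$, and let $\eta\to0$. Along a subsequence, the inputs converge weakly on bounded intervals and $\lambda(0)$ converges to a unit vector. The curves converge locally uniformly to an integral curve from $\bar x$ that stays in $\G$.

Fix $t_1<\bar t$. Since the levels are positive, the measures eventually vanish on $[0,t_1]$. The adjoints then solve \eqref{eq:adjoint} there, and they converge uniformly to a nonzero solution. Finally, the terms of \eqref{eq:saddle} are affine in the inputs. After integration against nonnegative test functions they pass to the limit, with $h=0$.
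\end{proof}

\section{The Patterns That Satisfy the Barrier Equation}\label{sec:converse}

We now prove the converse of Theorem~\ref{th:barrier}. In Lemmas~\ref{lem:critical}--\ref{lem:enforce}, the pattern is assumed to satisfy the barrier equation.

\subsection{Values Are Critical Values}

A \emph{moment function} is a function $G(a,b)$ with $G$ of class $\mathcal C^\infty$, where $a$ and $b$ list finitely many components of moments of the control and of the disturbance. The ranges $A$ and $B$ of $a$ and $b$ are compact and convex. Moment functions are dense among continuous functions, by the Stone--Weierstrass theorem. We call $(a,b)\in A\times B$ \emph{critical} if
\begin{equation}\label{eq:critical}
D_aG(a,b)(a'-a)\ge0\quad\text{and}\quad D_bG(a,b)(b'-b)\le0\qquad\text{for all }(a',b')\in A\times B .
\end{equation}

\begin{lemma}\label{lem:critical}
The value of a moment function is one of its critical values. Moreover, adding a suitable arbitrarily small linear function of $(a,b)$ makes its set of critical points at most countable.
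\end{lemma}

\begin{proof}
Consider a system with state $(\tau,a,b,c)$, where $\dot\tau=1$ and $\dot c=0$, and where $\dot a$ and $\dot b$ list the relevant components of $\omega_j(\tau)u$ and $\omega_j(\tau)d$. Impose the single constraint
\[
g\triangleq G(a,b)+M(\tau-T)-c\le0 .
\]
For large $M$, $g$ increases strictly along all integral curves from the points $\bar x=(0,0,0,c)$. Then $J_{\bar x}=G-c$, so $\bar x\in\RA_T$ exactly when $c\ge\val(G)$. For $c=\val(G)$ we have $g(\bar x)<\min J_{\bar x}\le0$, and $\bar x$ lies on the barrier.

An extremal of level $0$ from this point ends where $G=\val(G)$, and its measure is the unit mass at $T$. The $(a,b)$-components of its adjoint are constant and equal to the final gradient of $G$. Integrating \eqref{eq:saddle} gives \eqref{eq:critical}.

For the second assertion, let $\pi$ be the nearest-point projection on $A\times B$, and put $S\triangleq(D_aG,-D_bG)^\top$. The critical points of $G-l_1^\top a+l_2^\top b$ are the points $\pi(y)$ with
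\[
S(\pi(y))+y-\pi(y)=(l_1,l_2).
\]
The left-hand side, known as the normal map \cite{Robinson}, is a Lipschitz map of a Euclidean space to itself. By the area formula \cite{EG}, almost every point has at most countably many preimages.
\end{proof}

\subsection{Adding and Eliminating Inputs}

In the next two lemmas, $z$ denotes a pair in $X=\U\times\D$, for arbitrary input sets. Fix a smooth cutoff $\chi:\R^k\to[0,1]$ that equals $1$ for $\|v\|\le1$ and $0$ for $\|v\|\ge2$.

\begin{lemma}\label{lem:penalty}
Let $J$ be continuous on $X$, and let $K>0$.
\begin{enumerate}
\item[(i)] For an additional control $u'\in\U'$ and a continuous $\psi:X\to\U'$, we have $\val(J+K\|u'-\psi(z)\|_*^2)=\val(J)$.
\item[(ii)] For an additional disturbance $d'\in\D'$ and a continuous $\psi:X\to\D'$, we have $\val(J-K\|d'-\psi(z)\|_*^2)=\val(J)$.
\item[(iii)] Let $v$ and $m$ be the means of an additional control and an additional disturbance, both with values in the closed ball of radius $4$ about $0\in\R^k$. Let $\varphi:X\times\R^k\to\R^k$ be continuous with $\|\varphi\|\le1$. If $K>\max J-\min J$, then
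\[
\val\big(J+K\|v-\chi(v)\varphi(z,v)-m\|^2\big)=\val(J).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\val$ is $1$-Lipschitz, we may approximate all the data uniformly. We truncate the series defining $\|\cdot\|_*$. The penalty in (i) then becomes $\|a'-\hat\psi(z)\|^2$, where $a'$ lists finitely many moments of $u'$ and $\hat\psi$ takes values in the range $A'$ of $a'$. We do the same in (ii).

We may also take $J$, $\hat\psi$ and $\varphi$ to be smooth and to depend on $z$ through one finite list $(a,b)$ of moments. The target sets of $\hat\psi$ and $\varphi$ are preserved as follows: approximate by a polynomial, project on the convex target set, and mollify. By Lemma~\ref{lem:critical}, we may finally assume that the set $\Sigma$ of critical values of $J$ is at most countable.

(i) Let $G_s\triangleq J+sK\|a'-\hat\psi\|^2$. For $s>0$, testing \eqref{eq:critical} in the variable $a'$ against $\hat\psi\in A'$ shows that $a'=\hat\psi$ at every critical point. The penalty and its gradient vanish there, so the critical values of $G_s$ lie in $\Sigma$. By Lemma~\ref{lem:critical}, the continuous function $s\mapsto\val(G_s)$ takes its values in $\Sigma$. It is therefore constant on $[0,1]$, and it equals $\val(J)$ by (P).

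(ii) The argument is the same, with the second inequality of \eqref{eq:critical}.

(iii) The argument of (i) gives $\val(J+K\|v-m\|^2)=\val(J)$. For $s\in[0,1]$ put
\[
F_s\triangleq v-s\chi(v)\varphi-m,\qquad G_s\triangleq J+K\|F_s\|^2 .
\]
A critical point with $F_s=0$ has its critical value in $\Sigma$. Consider one with $F_s\ne0$. The gradient in $m$ is nonzero, so $\|m\|=4$. If $\|v\|>2$, then $F_s=v-m$ near this point, and testing \eqref{eq:critical} in the variable $v$ against $m$ gives $F_s=0$. This is a contradiction. Hence $\|v\|\le2$ and $\|F_s\|\ge4-2-1=1$.

It follows that $\val(G_s)\in\Sigma\cup[\min J+K,\infty)$. This continuous function of $s$ starts at $\val(J)\le\max J<\min J+K$, so it is constant.
\end{proof}

Call a closed set $Z$ of input pairs \emph{enforceable} if $\val(J)\le\max_ZJ$ for every continuous $J$. Such a set is necessarily nonempty.

\begin{lemma}\label{lem:enforce}
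With the notation of Lemma~\ref{lem:penalty}:
\begin{enumerate}
\item[(i)] If $Z\subset X$ is enforceable, so is $\{(z,u')\mid z\in Z,\ u'=\psi(z)\}$.
\item[(ii)] If $Z\subset X\times\D'$ is enforceable, so is $\{z\mid(z,\psi(z))\in Z\}$.
\item[(iii)] If $Z\subset X$ is enforceable, so is the set defined by $z\in Z$ and $v=\varphi(z,v)$, where $v$ is the mean of the additional control.
\end{enumerate}
\end{lemma}

\begin{proof}
In (i) and (ii), let $J'$ be continuous and let $c$ be a real number larger than its maximum on the new set. We must show that $\val(J')\le c$.

(i) By compactness, $J'\le c+K\dist(z,Z)+K\|u'-\psi(z)\|_*^2$ everywhere when $K$ is large. Lemma~\ref{lem:penalty}(i) gives $\val(J')\le\val(c+K\dist(\cdot,Z))\le c$.

(ii) By compactness, $J'-K\|d'-\psi(z)\|_*^2\le c$ on $Z$ when $K$ is large. Apply Lemma~\ref{lem:penalty}(ii).

(iii) Repeat the proof of (i) with the penalty of Lemma~\ref{lem:penalty}(iii). Its coefficient may be increased until it exceeds the oscillation of $K\dist(\cdot,Z)$. This shows that the set defined by $z\in Z$ and $v-\chi(v)\varphi(z,v)=m$ is enforceable. Use (ii) to set the additional disturbance to zero. The equation $v=\chi(v)\varphi(z,v)$ forces $\|v\|\le1$, so it is equivalent to $v=\varphi(z,v)$.
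\end{proof}

\subsection{The Characterization}

\begin{theorem}\label{th:main}
Let $0<T<\infty$. An information pattern satisfies the barrier equation, for all systems \eqref{eq:system} obeying (H1)--(H3), if and only if it is saturated. The sets $\RA_T^{\cc}$ and $\RA_T^{\co}$ are the smallest and the largest admissible sets obtained from such patterns.
\end{theorem}

\begin{proof}
In view of Theorem~\ref{th:barrier} and Proposition~\ref{prop:extreme}, it remains to derive saturation from the barrier equation. Let $C$, $\gamma$ and $J$ be as in Definition~\ref{def:saturated}, and let $c>\max_{\gamma*C}J$. By compactness there is $\ee>0$ such that
\begin{equation}\label{eq:approx}
\big(\tilde u,\gamma_d(\tilde u,d,w)\big)\in C\ \text{ and }\ \|w-\gamma_w(\tilde u,d,w)\|_*\le\ee\quad\Longrightarrow\quad J\big(\gamma_u(\tilde u,d,w),d\big)<c .
\end{equation}

Cover $\W$ by open balls of radius $\ee$ with centers $w_1,\dots,w_k\in\W$. Let $e:\W\to\R^k$ be a subordinate partition of unity. For $v\in\R^k$, let $\iota(v)$ be the convex combination of the $w_j$ whose weights are the projection of $v$ on the unit simplex. Then $\|\iota(e(w))-w\|_*\le\ee$ for all $w$. Put
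\[
\varphi(\tilde u,d,v)\triangleq e\big(\gamma_w(\tilde u,d,\iota(v))\big).
\]

The set $C\times\D$, with control $\tilde u$ and disturbances $(\tilde d,d)$, is enforceable. To see this, bound a continuous function by its maximum over $d$ and use (P). We now apply Lemma~\ref{lem:enforce} three times:
\begin{enumerate}
\item By (iii), add a control whose mean satisfies $v=\varphi(\tilde u,d,v)$.
\item By (i), add the control $u=\gamma_u(\tilde u,d,\iota(v))$.
\item By (ii), substitute $\tilde d=\gamma_d(\tilde u,d,\iota(v))$.
\end{enumerate}
On the resulting enforceable set, $w\triangleq\iota(v)$ satisfies the hypotheses of \eqref{eq:approx}. Hence $J(u,d)<c$ there, and (P) gives $\val(J)\le c$.
\end{proof}

Let $\mathcal E_T$ be the set of initial points of extremals of level $0$. It is defined by the differential equations alone. It is the set of candidates of \cite{RLS}, enlarged by the curves with several contacts or with a contact at an end of $[0,T]$.

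\begin{corollary}\label{cor:certificate}
Assume (H1)--(H3), and let $Y$ be a connected subset of $\R^n\setminus\mathcal E_T$.
\begin{enumerate}
\item[(i)] If $Y$ contains a point outside $\RA_T^{\fp}$, then $Y\cap\RA_T^{\co}=\emptyset$. In particular, no open-loop control and no continuous feedback guarantees the constraints on $[0,T]$ from a point of $Y$.
\item[(ii)] If $Y$ meets $\RA_T^{\ol}$, then every point of $Y$ is kept in $\G_-$ on $[0,T]$ by a continuous, possibly noncausal, controller.
\end{enumerate}
\end{corollary}

\begin{proof}
By Theorem~\ref{th:barrier}, the continuous functions $V_T^{\co}$ and $V_T^{\cc}$ do not vanish on $Y$. Each therefore has a constant sign there. Conclude with \eqref{eq:sandwich} and Remark~\ref{rem:feedback}.
\end{proof}

\begin{corollary}\label{cor:linear}
Assume in addition that $f_0$ is affine, $f_1$ and $f_2$ are constant, and the $g_i$ are convex. Then the largest level of an extremal from $\bar x$ is $V_T^{\fp}(\bar x)$, and every saturated pattern has $\RA_T=\RA_T^{\fp}$. A point $\bar x$ of the open-loop or causal barrier belongs to $\mathcal E_T$ if and only if $V_T^{\fp}(\bar x)=0$.
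\end{corollary}

\begin{proof}
Take an extremal of level $c$, a control $u'$, and the curve $x'$ of $(u',d)$. By convexity and \eqref{eq:saddle},
\[
J_{\bar x}(u',d)\ge\sum_i\int g_i(x')\,d\mu_i\ge c+\sum_i\int Dg_i(x)(x'-x)\,d\mu_i=c+\int_0^T\lambda^\top f_1(u'-u)\,dt\ge c .
\]
Hence $c\le V_T^{\fp}(\bar x)$. On the other hand, Theorem~\ref{th:barrier} provides an extremal of level $V_T^{\cc}(\bar x)\ge V_T^{\fp}(\bar x)$. Together with Proposition~\ref{prop:extreme}, this proves the first two assertions. The last follows because $V_T^{\fp}\le0$ on both barriers.
\end{proof}

\begin{remark}
For a particular system, the barrier of $\RA_T^{\ol}$ or $\RA_T^{\ca}$ lies in $\mathcal E_T$ whenever that set equals $\RA_T^{\cc}$ or $\RA_T^{\co}$. By \eqref{eq:sandwich}, this happens if $\RA_T^{\ol}=\RA_T^{\fp}$, for instance when one disturbance is the worst against every control.
\end{remark}

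The next two examples are turned into systems by the construction of Lemma~\ref{lem:critical}.

\begin{remark}\label{rem:discontinuous}
Discontinuous causal controllers can escape the bound of Corollary~\ref{cor:certificate}(i). Let $\UU=\DD=[-1,1]$. Let $b$ be a smoothly weighted average of $d$ over the first half of $[0,T]$, and $a$ such an average of $u$ over the second half. Put $G=\frac14-(a-b)^2$. A causal controller achieves $G\le-\frac34$ by taking $a=\pm1$ with $ab\le0$. The continuous opponent $d\equiv a$ gives $\val^{\co}(G)=\frac14$.
\end{remark}

\begin{remark}
The two extreme patterns differ. Let $\UU=\DD$ be the closed unit disc of $\mathbb C$, let $a$ and $b$ be the means of $u$ and $d$, and put $G=|a^2-b|^2$. We use the degree and the fixed point index \cite{GD}.

Given a continuous opponent, take constant controls and extend its defining map by nearest-point projections. The equations $a^2=b(a,w)$, $w=\beta_w(a,w)$ have degree $2$ on large balls. They are therefore solvable, and $\val^{\co}(G)=0$.

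Suppose that $G<1$ on a continuous controller. For $d\equiv e^{i\vartheta}$, its fixed points $w$ split into two groups according to the sign of $\operatorname{Re}(ae^{-i\vartheta/2})$, which cannot vanish. The indices of the groups do not depend on $\vartheta$, and the groups are exchanged after a full turn. The indices are thus equal integers with sum $1$, which is impossible. Hence $\val^{\cc}(G)\ge1$.
\end{remark}

\section{Back to the Convoy Example}\label{sec:example}

For system \eqref{eq:convoy} and any pattern, $V_T(0,0,c)=c_T-c$, where $c_T$ is the infimum of the tolerances that can be guaranteed.

\subsection{The Three Thresholds}

We use Berdyshev's inequality \cite{Berdyshev,KZ}:
\begin{equation}\label{eq:berdyshev}
\|\psi'\|_1^2\le\tfrac52\,\|\psi\|_1\|\psi''\|_1\qquad\text{for }\psi\in W^{2,1}(0,\infty),
\end{equation}
where $\|\cdot\|_1$ is the norm of $L^1(0,\infty)$. By mollification, it remains valid when $\psi''$ is a finite measure.

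\begin{proposition}\label{prop:convoy}
\begin{enumerate}
\item[(i)] $c_T^{\ol}=T$.
\item[(ii)] $\frac34\le c_T^{\ca}\le1$ for $T\ge5$, and $c_T^{\ca}\to1$ as $T\to\infty$.
\item[(iii)] $c_T^{\fp}\le\frac58$ for all $T$, and $c_T^{\fp}\to\frac58$ as $T\to\infty$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) For any control, the values of $x_1(T)$ under $d\equiv1$ and $d\equiv-1$ differ by $2T$. The control $u\equiv0$ keeps $|x_1|\le T$.

(ii) Extend $d$ by zero to negative times. The causal law $u(t)=\frac12(d(t-2)-d(t))$ gives
\[
x_1(t)=\int_0^2\Big(1-\frac s2\Big)d(t-s)\,ds,
\]
so $|x_1|\le1$.

Conversely, suppose that a nonanticipative map keeps $|x_1|\le c$. Let $0<\eta<1$ and $T\ge c/\eta+2$. Under $d\equiv1$ there is a time $t_1\le c/\eta$ with $x_2(t_1)\le-1+\eta$, since otherwise $x_1$ would exceed $c$. Switching to $d=-1$ at $t_1$ does not change the control before $t_1$. Afterwards $\dot x_1(t_1+s)\le-2+\eta+s$, so $x_1$ drops by at least $(2-\eta)^2/2$. Therefore $c\ge(2-\eta)^2/4$. For $\eta=\frac14$ this excludes $c=\frac34$ when $T\ge5$. Letting $\eta\to0$ gives the limit.

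(iii) Let $\mu$ be a signed measure on $[0,T]$ of total variation at most $1$, and put $\psi(t)\triangleq\int\max(s-t,0)\,d\mu(s)$. Then $\int x_1\,d\mu=\int(\psi u-\psi'd)\,dt$. The minimax theorem in $(u,\mu)$ gives
\[
c_T^{\fp}=\max_\mu\big(\|\psi'\|_1-\|\psi\|_1\big).
\]
Since $\psi''=\mu$ on $(0,\infty)$, \eqref{eq:berdyshev} bounds this by $\max_y(y-\frac25y^2)=\frac58$. The measure
\begin{equation}\label{eq:measure}
\mu=\frac23\sum_{k\ge0}\Big(-\frac13\Big)^k\delta_{2k+3/2}
\end{equation}
has total variation $1$ and gives $\|\psi'\|_1=\frac54$ and $\|\psi\|_1=\frac58$. Its restrictions to $[0,T]$ yield the limit.
\end{proof}

\subsection{Comparison with the Extremals}

Let $T\ge5$. By Corollary~\ref{cor:linear}, no extremal of level $0$ starts from the open-loop barrier point $(0,0,T)$ or from the causal barrier point $(0,0,c_T^{\ca})$. Neither pattern satisfies the barrier equation. Moreover, for $\frac58<c<\frac34$, every pattern that does satisfy it declares $(0,0,c)$ admissible, although no causal controller can keep this state safe. In particular, the min-max and max-min sets compared in \cite[Remark 2]{RLS} differ.

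A single contact with $g_1=0$ at time $\bar t$ gives $\lambda_1=1$ and $\lambda_2=\bar t-t$. Hence $d=1$, $u=-1$ and $x_1=t-t^2/2$, with a tangential contact at $x_1=\frac12$. For large $T$ this is less than $c_T^{\fp}$, so several contacts must be allowed in Theorem~\ref{th:barrier}.

The limiting extremal corresponds to \eqref{eq:measure}. Its disturbance starts at $1$ and changes sign at the times $2k+\frac32$. Its control starts at $-1$ and changes sign at the times $2k+1$. The spacing error reaches $\frac58$ and $-\frac58$ alternately, at the switching times of the disturbance.

\begin{remark}
The example also applies to the infinite horizon open-loop set of \cite{RLS}. Add a clock $\dot\tau=1$, and multiply the dynamics \eqref{eq:convoy} by a smooth compactly supported function $\rho(\tau)\ge0$ with $\int_0^\infty\rho=5$. The state $(x,\tau)=(0,0,5,0)$ then lies on the barrier of that set. A curve from this state that satisfies the conditions of \cite[Theorem 1]{RLS} for $g_1$ has $x_1\le\frac12$, by the computation above, and similarly for $g_2$. It cannot reach the corresponding constraint. The description of the open-loop barrier in \cite{RLS} therefore needs an additional hypothesis.
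\end{remark}

\section{Conclusions}\label{sec:conclusion}

For input-affine systems on a finite horizon, the saddle-point barrier equation, with several contacts allowed, is valid for all systems exactly when the information pattern is saturated. The smallest admissible set of this kind is that of the continuous controllers, causal or not. Saturated patterns also satisfy the equation on the infinite horizon, up to the first contact.

This settles how a set constructed from extremals may be used. Its exterior, in the sense of Corollary~\ref{cor:certificate}(i), is unsafe for every continuous feedback. Its interior, in the sense of Corollary~\ref{cor:certificate}(ii), is safe with preview, but a separate argument is needed before it is used with a causal controller.

Two questions remain open here. The first is to find a final condition for the adjoint on the infinite horizon. The second is to treat dynamics in which the control and the disturbance are coupled, where the weak continuity used throughout is lost.

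\end{document}
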